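\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Which Input Convex Kolmogorov--Arnold Networks Are Universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines all the choices of widths and depths for which input convex Kolmogorov--Arnold networks (ICKANs) approximate every continuous convex function on $[0,1]^n$, $n\ge2$. Deschatre and Warin proved density for piecewise-linear ICKANs when both width and depth are unrestricted. We show that a single number decides the question: the number $W$ of layers with at least $n+2$ neurons that precede the first layer with at most $n$ neurons. A family of architectures is universal if and only if $W$ is unbounded on it, and the error on Lipschitz convex functions is $O(W^{-2/n})$. In particular, the minimal width is exactly $n+2$, one more than for ReLU networks without a convexity constraint. The criterion covers the Cubic-ICKAN, and its necessity holds for arbitrary convex one-dimensional functions. We also show that the uniform piecewise-linear grid never needs more than three intervals, and we apply the criterion to input convex neural networks without skip connections and to optimal transport maps.
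\end{abstract}

\section{Introduction}
Kolmogorov--Arnold networks (KANs) \cite{liu} are compositions of layers of the form
\[
y\longmapsto\Bigl(\sum_{j=1}^{m}\Phi_{k,j}(y_j)\Bigr)_{k=1,\ldots,q},
\]
in which the one-dimensional functions $\Phi_{k,j}$ are learned. Starting from the piecewise-linear KAN of \cite{warin}, Deschatre and Warin \cite{dw} obtained networks with a convex output by taking these functions convex, and non-decreasing after the first layer. They defined a piecewise-linear version, the P1-ICKAN, and a cubic spline version, the Cubic-ICKAN.

Their main result \cite[Theorems 2.1 and 2.2]{dw} is that P1-ICKANs are dense in the Lipschitz convex functions on $[0,1]^n$. The proof represents a maximum of $N$ affine functions by a network whose width and depth both grow linearly with $N$. On a uniform grid the mesh is refined as well, and the cubic version is left without a proof. The result does not say whether a given shape of network becomes universal when it is enlarged in a given way.

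\medskip

Related questions have been studied for input convex neural networks (ICNNs) \cite{amos}. Their universality was proved in \cite{chen}, and the approximation of gradients in \cite{huang} and, with rates, in \cite{parkkim}. An ICNN feeds the input to every layer through skip connections, so that one neuron per layer is enough \cite{chen,parkkim}. An ICKAN has no such connections. On the negative side, \cite{valerdi,bakaev} give depth lower bounds for the exact representation of convex piecewise-linear functions, and \cite{bby} shows that approximating the support function of an $n$-simplex needs depth $\lceil\log_2(n+1)\rceil$. Networks that are also constrained to be monotone meet further obstructions \cite{bakaev,gammer}. Without sign constraints, ReLU networks of width $n+1$ approximate convex functions \cite{hanin}, and in fact all continuous functions, whereas width $n$ fails \cite{haninsellke,johnson}. For unconstrained KANs, \cite{ismailov} characterizes universality in terms of the one-dimensional functions. To our knowledge, no earlier result excludes width $n+1$ for convex networks of unlimited depth.

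\medskip

For $n\ge2$ we prove the following.
\begin{itemize}
\item A family of ICKAN architectures is universal if and only if it has arbitrarily many layers of width at least $n+2$ before the first layer of width at most $n$. This holds for the piecewise-linear and cubic versions, with adaptive or uniform grids, and comes with an explicit error bound.
\item When the condition fails, one max-affine function stays at a positive $L^1$ distance from all the networks of the family, whatever their one-dimensional functions. In particular, no depth compensates for width $n+1$. This is the main part of the work.
\item On a uniform grid with a fixed number $P\ge3$ of intervals, the P1-ICKAN of width $n+2$ represents every max-affine function exactly.
\end{itemize}

Section~\ref{sec:ickan} recalls the networks and states the results. Section~\ref{sec:appl} applies them to ICNNs and to optimal transport. The constructions are in Appendix~\ref{app:upper} and the lower bound is in Appendix~\ref{app:lower}.

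\section{ICKAN}\label{sec:ickan}
Throughout, $n\ge2$, $Q=[0,1]^n$, $t_+=\max(t,0)$ and $t_-=t_+-t$. We first recall the one-dimensional functions and the layers of \cite{dw}, and then give the convergence results.

\subsection{The one-dimensional convex functions}
Let $t_0<\dots<t_P$ be a grid on an interval $[t_0,t_P]$. It is either \emph{uniform} or \emph{adaptive}; in the second case the interior points are free parameters.

The P1-ICKAN uses the continuous convex functions that are affine on each $[t_p,t_{p+1}]$. The Cubic-ICKAN uses the cubic Hermite splines $\Phi$ with slopes $s_0\le\dots\le s_P$ at the grid points and increments
\[
\Phi(t_{p+1})-\Phi(t_p)=\frac{t_{p+1}-t_p}{3}\bigl(2s_p+s_{p+1}+\sigma_p(s_{p+1}-s_p)\bigr),\qquad 0<\sigma_p<1 .
\]
These splines are convex. The choice $\sigma_p=1/2$ gives all the convex $C^1$ functions that are quadratic on each mesh interval. On an interval reduced to a point, both classes are understood to consist of the constants.

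\subsection{The ICKAN layers}
An \emph{architecture} is a list of hidden widths $\bn=(n_0,\ldots,n_{L-1})$, $L\ge1$. We set $n_L=1$. The neurons are the functions on $Q$ given by
\begin{equation}\label{eq:net}
y^0_k(x)=\sum_{j=1}^n\Phi_{0,k,j}(x_j),\qquad
y^l_k(x)=\sum_{j=1}^{n_{l-1}}\Phi_{l,k,j}\bigl(y^{l-1}_j(x)\bigr),\quad 1\le l\le L,
\end{equation}
where layer $l$ has $n_l$ neurons. The output is $K=y^L_1$. Each \emph{edge function} $\Phi_{l,k,j}$ is continuous and convex on a compact interval containing the range of its argument, and it is non-decreasing if $l\ge1$. All the neurons are then convex. We write $\cK(\bn)$ for the set of outputs obtained with arbitrary edge functions of this kind.

In the P1-ICKAN and the Cubic-ICKAN, each neuron is given an interval, its \emph{box}. The box of $x_j$ is $[0,1]$. The endpoints of the box of $y^l_k$ are the sums over $j$ of the smallest, respectively largest, values of $\Phi_{l,k,j}$ at its grid points. The edge functions leaving a neuron share a grid of $P$ intervals on its box, and each has its own coefficients.

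\begin{remark}
The Cubic-ICKAN also replaces a hidden neuron $y$ by $\max(y,\underline G)$, where $\underline G$ is the lower end of its box. This truncation can be absorbed in the edge functions of the next layer, so the output still belongs to $\cK(\bn)$. It has no effect when all the edge functions are monotone, which is the case in our constructions.
\end{remark}

We denote by $\cN(\bn)$ any one of the following classes of outputs:
\begin{itemize}
\item the P1-ICKANs with adaptive grids and a fixed $P\ge2$;
\item the Cubic-ICKANs with adaptive grids and a fixed $P\ge3$;
\item the P1-ICKANs, or the Cubic-ICKANs, with uniform grids and $P$ free;
\item the whole class $\cK(\bn)$.
\end{itemize}

\subsection{Convergence results}
For an architecture $\bn$, define
\[
l_*=\min\{0\le l\le L:\ n_l\le n\},\qquad W(\bn)=\#\{0\le l<l_*:\ n_l\ge n+2\}.
\]
Thus $l_*=L$ when every hidden layer has more than $n$ neurons.

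\begin{theorem}\label{thm:main}
Let $\mathcal A$ be any set of architectures and let $1\le p\le\infty$. The set $\bigcup_{\bn\in\mathcal A}\cN(\bn)$ is dense, for the norm of $L^p(Q)$, in the continuous convex functions on $Q$ if and only if
\[
\sup_{\bn\in\mathcal A}W(\bn)=\infty .
\]
\end{theorem}

\begin{corollary}
ICKANs of width at most $m$ and arbitrary depth are universal if and only if $m\ge n+2$. For a given sequence of widths $(n_l)_{l\ge0}$, the architectures $(n_0,\ldots,n_{L-1})$, $L\ge1$, form a universal family if and only if $n_l\ge n+1$ for all $l$ and $n_l\ge n+2$ for infinitely many $l$.
\end{corollary}

Max-affine functions are uniformly dense in the continuous convex functions on $Q$. Theorem~\ref{thm:main} therefore follows from the next two statements.

\begin{theorem}\label{thm:upper}
Let $W=W(\bn)$. The uniform closure of $\cN(\bn)$ contains every maximum of $W+1$ affine functions. If $f$ is convex and $\Lambda$-Lipschitz on $Q$ for the Euclidean norm, then
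\[
\inf_{K\in\cN(\bn)}\|f-K\|_{L^\infty(Q)}\le 9n\Lambda\,(W+1)^{-2/n}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every integer $W\ge0$ there are a maximum $f$ of $N$ affine functions and a number $\omega>0$ such that
\[
\|f-K\|_{L^1(Q)}\ge\omega\qquad\text{for all $\bn$ with $W(\bn)\le W$ and all $K\in\cK(\bn)$.}
\]
One can take $N\le C_n(W+1)$ if $n\ge3$ and $N\le C_2(W+1)^2$ if $n=2$, where $C_n$ depends only on $n$.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper1} and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. For fixed $n\ge3$, they show together that the value of $W$ needed to approximate all maxima of $N$ affine functions arbitrarily well is of exact order $N$.

The last result, proved in Appendix~\ref{app:upper2}, removes the mesh refinement from \cite[Theorem 2.2]{dw}.

\begin{theorem}\label{thm:grid}
Fix $P\ge3$. Every maximum of $N\ge2$ affine functions is equal on $Q$ to a P1-ICKAN with uniform grids of $P$ intervals and $N+1$ hidden layers of width $n+2$.
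\end{theorem}

\begin{remark}
The two thresholds can be understood as follows. Since the edge functions are non-decreasing, it takes $n+1$ neurons to pass all the affine functions on to the next layer. These neurons can also store a convex function, as a small perturbation. To add an affine piece to the stored function, however, one has to place it in a neuron of its own. The difficulty in Theorem~\ref{thm:lower} is to exclude every other strategy, including one that accumulates small changes over an unbounded number of layers of width $n+1$.
\end{remark}

\section{Application to ICNNs and to optimal transport}\label{sec:appl}
\subsection{ICNNs without skip connections}
Such a network is given by $y^0=A_0x+\beta_0$ and $y^l=A_l\,\sigma(y^{l-1})+\beta_l$ for $1\le l\le L$. Here $A_1,\ldots,A_L$ have non-negative entries, $\sigma$ is convex and non-decreasing, and the output is $y^L$. It is a special case of \eqref{eq:net}, so Theorem~\ref{thm:lower} applies for every $\sigma$.

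In the construction of Appendix~\ref{app:upper1}, each neuron is used either only linearly or only through its positive part. A neuron of the first kind passes unchanged through a ReLU once a large constant is added to it. Hence Theorems~\ref{thm:main} and~\ref{thm:upper} also hold for ReLU ICNNs without skip connections. Their minimal width is $n+2$. By comparison with \cite{hanin,haninsellke}, the sign constraint costs exactly one neuron per layer.

\subsection{Optimal transport maps}
Let $\mu$ be the uniform law on $Q$. By Brenier's theorem \cite{brenier}, the optimal maps for the quadratic cost from $\mu$ to compactly supported laws are the gradients of the Lipschitz convex functions on $Q$. In \cite{dw}, optimal maps are estimated by gradients of ICKANs.

\begin{corollary}
All these maps are limits in $L^2(\mu)$ of gradients of elements of $\bigcup_{\bn\in\mathcal A}\cN(\bn)$ if and only if $\sup_{\bn\in\mathcal A}W(\bn)=\infty$.
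\end{corollary}
\begin{proof}
The class $\cK(\bn)$ is invariant under the addition of constants, so necessity follows from Theorem~\ref{thm:lower} and the Poincar\'e--Wirtinger inequality. For sufficiency, Appendix~\ref{app:upper1} approximates a Lipschitz convex function by max-affine functions, and a max-affine function by networks. In each of the two limits the convergence is uniform and the Lipschitz constants stay bounded. By convexity the gradients converge almost everywhere \cite[Theorem 24.5]{rock}, hence in $L^2(\mu)$.
\end{proof}

\section{Conclusion}
The universality of an ICKAN depends on its shape only through $W(\bn)$. Layers of width $n+1$ neither create nor destroy universality, and nothing placed after a layer of width at most $n$ can restore it. The criterion is the same for the piecewise-linear and cubic versions, and a richer class of one-dimensional convex functions would not change it.

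The constant $\omega$ of Theorem~\ref{thm:lower} comes from a compactness argument and is not explicit, and we do not claim that the exponent $2/n$ is optimal. The Cubic-ICKAN with a uniform grid and a fixed $P$ is covered only by the lower bound.

\begin{thebibliography}{99}
\bibitem{amos} B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. \emph{ICML}, 2017.
\bibitem{bakaev} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
\bibitem{bby} E. Bakaev, F. Brunck and A. Yehudayoff. Approximation depth of convex polytopes. arXiv:2507.07779.
\bibitem{balazs} G. Bal\'azs, A. Gy\"orgy and C. Szepesv\'ari. Near-optimal max-affine estimators for convex regression. \emph{AISTATS}, 2015.
\bibitem{brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.
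\bibitem{bi} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16, 1975.
\bibitem{chen} Y. Chen, Y. Shi and B. Zhang. Optimal control via neural networks: a convex approach. \emph{ICLR}, 2019.
\bibitem{dw} T. Deschatre and X. Warin. Input convex Kolmogorov Arnold networks. arXiv:2505.21208.
\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.
\bibitem{gammer} F. Gammer. Universal neural network approximation of symmetric polyconvex energies and envelopes. arXiv:2610.32598.
\bibitem{hanin} B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691.
\bibitem{haninsellke} B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem{huang} C.-W. Huang, R. T. Q. Chen, C. Tsirigotis and A. Courville. Convex potential flows: universal probability distributions with optimal transport and convex optimization. \emph{ICLR}, 2021.
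\bibitem{ismailov} V. Ismailov. Necessary and sufficient conditions for universality of Kolmogorov--Arnold networks. arXiv:2604.23765.
\bibitem{johnson} J. Johnson. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393.
\bibitem{kidger} P. Kidger and T. Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem{liu} Z. Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756.
\bibitem{parkkim} Y. Park and Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325.
\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{shephard} G. C. Shephard. Decomposable convex polyhedra. \emph{Mathematika}, 10, 1963.
\bibitem{valerdi} J. L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315.
\bibitem{warin} X. Warin. P1-KAN: an effective Kolmogorov--Arnold network with application to hydraulic valley optimization. arXiv:2410.03801.
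\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:grid}}\label{app:upper}
As in \cite{hanin,chen,dw}, the affine pieces are added one at a time through the identity $\max(u,v)=(u-v)_++v$. Reserving neurons for copies of the input is standard for narrow networks \cite{hanin,kidger}. The additional points here are the passage through layers of width $n+1$ and the control of the boxes.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper1}
Let $\ell_1,\ldots,\ell_{W+1}$ be affine and $F_k=\max(\ell_1,\ldots,\ell_k)$. For $0<\epsilon<1$, set $h_0=0$ and
\begin{equation}\label{eq:rec}
z_k=h_{k-1}+\ell_k-\ell_{k+1},\qquad h_k=(z_k)_++\epsilon h_{k-1},\qquad 1\le k\le W .
\end{equation}
By induction, $h_k\to F_{k+1}-\ell_{k+1}$ uniformly on $Q$ as $\epsilon\to0$, with bounded Lipschitz constants. It is therefore enough to approximate $h_W+\ell_{W+1}$ for small $\epsilon$.

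Put $\epsilon_k=\epsilon^{W+1-k}$ and $u_k=\epsilon_kh_k-\sum_jx_j$. Then, for every affine function $a$,
\begin{equation}\label{eq:store}
u_k=u_{k-1}+\epsilon_k(z_k)_+,\qquad
h_k+a=\epsilon_k^{-1}u_k+\sum_{j=1}^n(\epsilon_k^{-1}+\partial_ja)\,x_j+a(0).
\end{equation}
We take $\epsilon$ so small that the coefficients of the $x_j$ are non-negative when $a$ is $\ell_{W+1}$ or one of the differences $\ell_i-\ell_{i+1}$.

Every layer $l<l_*$ has at least $n+1$ neurons. Call it wide if it has at least $n+2$. We assign the neurons as follows.
\begin{itemize}
\item The $k$th wide layer contains $x_1,\ldots,x_n$, $u_{k-1}$ and $z_k$.
\item A layer $l<l_*$ of width $n+1$ that is preceded by $k$ wide layers contains $x_1,\ldots,x_n$ and $u_k$.
\item The layers $l_*,\ldots,L$ contain $h_W+\ell_{W+1}$.
\end{itemize}
Any further neuron duplicates one of these and has zero outgoing edge functions. The neurons of layer $0$ are affine. By \eqref{eq:store}, each later neuron is a constant plus a non-negative combination of the neurons of the previous layer, with $z_k$ entering through $(z_k)_+$. So $h_W+\ell_{W+1}\in\cK(\bn)$, and the only edge functions that are not affine are multiples of $t_+$, up to constants.

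If $0$ is not interior to the box of $z_k$, then $t_+$ is affine on that box. Otherwise, the adaptive P1-ICKAN represents $t_+$ exactly with a grid point at $0$. For the other classes, let $[t_p,t_{p+1}]$ be a mesh interval containing $0$. In the P1 case, replace $t_+$ by $(t-t_p)_+$. In the cubic case, replace it by the $C^1$ function that vanishes to the left of $t_p$, is quadratic on $[t_p,t_{p+1}]$ and has slope $1$ to the right of $t_{p+1}$. The new function is $1$-Lipschitz and within $t_{p+1}-t_p$ of $t_+$.

On an adaptive grid with $P\ge3$, this length can be chosen as small as we wish. On uniform grids it tends to $0$ as $P\to\infty$: for fixed $\epsilon$, an induction on the layers shows that the boxes are bounded independently of $P$. The modified network computes \eqref{eq:rec} with these functions in place of the positive part. Its output thus tends uniformly to $h_W+\ell_{W+1}$, with a Lipschitz constant bounded in terms of the $\ell_i$ alone. This proves the first assertion.

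\medskip

The error bound now follows from the classical rate of max-affine approximation \cite{dudley,bi,balazs}, whose proof we recall. Assume $\Lambda=1$. Choose a subgradient $q(x)$ of $f$ at each interior point $x$ of $Q$, so that $x+q(x)\in[-1,2]^n$. Split this cube into $m^n$ equal cubes, where $m=\lfloor(W+1)^{1/n}\rfloor$. For each small cube that contains a point $x'+q(x')$, select one such $x'$ and the corresponding supporting function $\ell_{x'}\le f$. If $x+q(x)$ is in the same small cube, then
\[
f(x)-\ell_{x'}(x)\le\bigl(q(x)-q(x')\bigr)\cdot(x-x')\le\tfrac14\bigl|x+q(x)-x'-q(x')\bigr|^2\le\frac{9n}{4m^2}.
\]
At most $W+1$ functions were selected, and $m\ge\frac12(W+1)^{1/n}$. \qed

\subsection{Proof of Theorem \ref{thm:grid}}\label{app:upper2}
Let $v_j=x_j-\frac12$ for $1\le j\le n$ and $v_0=-\sum_{j\ge1}v_j$. Every affine function is a constant plus a non-negative combination of $v_0,\ldots,v_n$. These $n+1$ functions are placed in layer $0$, where their boxes are symmetric about $0$, and are copied to each hidden layer.

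There is one exception: in layer $1$ we compute $v_1$ as $v_1+\sum_{j=0}^nv_j$. Its value is unchanged, but from then on its box is $[-n-\frac12,n+\frac12]$. The last interior grid point of this box is $\tau=(1-\frac2P)(n+\frac12)>\frac12$. For $\alpha,\beta\ge0$, the expression
\begin{equation}\label{eq:pad}
\alpha\sum_{j=0}^nv_j+\beta\,(v_1-\tau)_+
\end{equation}
therefore vanishes on $Q$, and it can be added to any neuron of a layer $l\ge2$. The edge functions are non-decreasing, so their contributions to the ends of the box add up. The first term of \eqref{eq:pad} moves both ends outwards by the same amount. The second moves only the upper end.

A box $[\underline G,\overline G]$ can thus be changed into $[\underline G-r,\overline G+r']$ for any $0\le r\le r'$. For large $H$ we may take $r=H+\underline G$ and $r'=(P-1)H-\overline G$, because $P\ge3$. The box becomes $[-H,(P-1)H]$, and $0$ is a point of its uniform grid.

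Now put $z_1=\ell_1-\ell_2$ in layer $2$ and $z_k=(z_{k-1})_++\ell_k-\ell_{k+1}$ in layer $k+1$ for $2\le k\le N-1$, adjusting each box in this way. The last neuron of layers $0$ and $1$ is not used. The output $(z_{N-1})_++\ell_N$ equals $\max(\ell_1,\ldots,\ell_N)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The proof borrows three ideas. The rigidity of chains of triangles goes back to Shephard \cite{shephard}. The moment curve is used for depth lower bounds in \cite{valerdi}. In \cite{bakaev}, a rigid part of an exactly represented function is followed from the output towards the input, and each ReLU removes at most one piece from it.

Here the representation is only approximate, and the number of layers is unbounded. We first construct $f$, and prove an estimate that does not deteriorate with the depth. We then find a layer with at most $n+1$ neurons in which $n$ neurons would have to supply gradients in all directions, which is impossible.

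\subsection{The target function}
Let $f=\max_{i\in I}\ell_i$, where $I$ is finite and the affine functions $\ell_i$ have distinct gradients $a_i$. Two indices are \emph{adjacent} if there is a point of $\R^n$ where they, and no others, attain the maximum. In our examples every index is adjacent to another one. Replacing $f(x)$ by $f(\lambda(x-x^0))$, with $x^0$ the centre of $Q$ and $\lambda$ large, we may assume that each adjacent pair has such a point in the interior of $Q'=[\frac14,\frac34]^n$. This multiplies all the $a_i$ by $\lambda$.

The cell $Z_i=\{x\in Q':f(x)=\ell_i(x)\}$ is then a polytope with non-empty interior. Let $\xi_i$ be the mean of its vertices, and let $X_i$ consist of these vertices and $\xi_i$. For $U\subset I$, set
\[
X_U=\bigcup_{i\in U}X_i,\qquad \|y\|_U=\max_{X_U}|y| .
\]
Let $E=\{cf+a:\ c\in\R,\ a\text{ affine}\}$, and write $c(w)$ for the coefficient of $f$ in $w\in E$. An element of $E$ is determined by its values on $X_U$ as soon as $|U|\ge2$. The functions
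\[
w_i=f-\ell_i\in E
\]
satisfy $w_i=0$ on $X_i$ and $w_i(\xi_j)>0$ for $j\ne i$.

A set $U$ with $|U|\ge2$ is \emph{rigid} if every function on $X_U$ that is affine on each $X_i$, $i\in U$, is the restriction of an element of $E$. We use two rules.
\begin{itemize}
\item[(R1)] Three pairwise adjacent indices with affinely independent gradients form a rigid set.
\item[(R2)] The union of two rigid sets with at least two common elements is rigid.
\end{itemize}
Rule (R2) follows from the uniqueness just noted. For (R1), suppose that a function agrees with an affine function $\tau_i$ on each $X_i$. If $i$ and $j$ are adjacent, then $Z_i\cap Z_j$ is a facet of both cells, and its vertices lie in $X_i\cap X_j$. Hence $\tau_i-\tau_j=c_{ij}(\ell_i-\ell_j)$ for some $c_{ij}$. Adding the three identities and using affine independence, we find that the three coefficients have a common value $c$. Then $\tau_i-c\ell_i$ does not depend on $i$.

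\begin{lemma}\label{lem:target}
Let $M\ge1$ be an integer. There are a function $f$ as above, a partition $I=I_0\cup\dots\cup I_n$, and sets $U_b(D)\subset I_b\setminus D$, defined for $0\le b\le n$ and $D\subset I$ with $|D|\le M$ and non-increasing in $D$, such that:
\begin{itemize}
\item[(i)] any $n+1$ of the $a_i$ are affinely independent;
\item[(ii)] for some $\rho>0$, every unit vector $\theta$ has an index $b$ with $\theta\cdot a_i\le-\rho$ for all $i\in I_b$;
\item[(iii)] $U_B(D)=\bigcup_{b\in B}U_b(D)$ is rigid for every non-empty $B\subset\{0,\ldots,n\}$.
\end{itemize}
Moreover, $|I|=(n+1)(M+3)$ if $n\ge3$, and $|I|=3(4M+2)^2$ if $n=2$.
\end{lemma}

\begin{proof}
In both constructions, the gradients $a_i$, $i\in I_b$, are close to the $b$th vertex of a simplex that contains $0$ in its interior. This gives (ii).

\emph{Case $n\ge3$.} Let $\zeta(t)=(t,t^2,\ldots,t^n)$, and let $\bar\zeta$ be the mean of $\zeta(0),\ldots,\zeta(n)$. Take for $I_b$ a set of $M+3$ real numbers close to $b$, and put
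\[
\ell_t(x)=(\zeta(t)-\bar\zeta)\cdot x-t^4 .
\]
Property (i) follows from the Vandermonde determinant. Given $s\ne s'$ in $I$, there is $x=(x_1,x_2,x_3,0,\ldots,0)$ such that $\zeta(t)\cdot x-t^4=(ss')^2-(t-s)^2(t-s')^2$ for all $t$. So any two indices are adjacent. By (R1) and (R2), every set of at least three indices is rigid. We take $U_b(D)=I_b\setminus D$.

\emph{Case $n=2$.} Let $u_0,u_1,u_2$ be unit vectors with sum zero, indexed modulo $3$. For small $\delta>0$, let $I_b=\{(b,j,k):1\le j,k\le4M+2\}$ and
\[
a_{(b,j,k)}=(1+j\delta)u_b+(1+k\delta)u_{b+1},\qquad \ell_i(x)=a_i\cdot x-\tfrac12|a_i|^2 .
\]
The maximum at $x$ is attained by the points $a_i$ nearest to $x$. Three points on a circle that leaves all the others strictly outside, that is, a Delaunay triangle, are therefore pairwise adjacent. Consider two kinds of quadruples.

A \emph{block} is a set $\{b\}\times\{j,j+1\}\times\{k,k+1\}$. It consists of two equilateral triangles of a triangular lattice, with a common side. For small $\delta$, both are Delaunay triangles.

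A \emph{bridge} consists of $(b,1,k)$, $(b,1,k+1)$, $(b+1,k,1)$ and $(b+1,k+1,1)$. The reflection in the line $\R u_{b+1}$ exchanges $a_{(b,j,k)}$ and $a_{(b+1,k,j)}$, and both are at distance $\frac{\sqrt3}{2}(1+j\delta)$ from this line. A bridge is thus a rectangle centred on the line, with squared circumradius $\frac34(1+\delta)^2+\frac14\delta^2$. Any other point of the groups $b$ and $b+1$ is at squared distance at least $\min\bigl(\frac34(1+2\delta)^2,\ \frac34(1+\delta)^2+\frac94\delta^2\bigr)$ from the centre. The third group is at distance close to $\frac32$. So all the other points lie strictly outside the circumcircle.

Now perturb the $a_i$ slightly, keeping the formula for $\ell_i$, so that no three are collinear and no four are cocircular. Then (i) holds. Each block and each bridge consists of two Delaunay triangles with a common side, and is rigid by (R1) and (R2).

For $1\le t\le2M+1$, let $T_{b,t}$ be the set of $(b,j,k)$ such that $j$ or $k$ belongs to $\{2t-1,2t\}$. This cross is covered by blocks that can be attached one after another along two points, so it is rigid. Two crosses $T_{b,t}$ and $T_{b,t'}$ share a block. The crosses $T_{b,t}$ and $T_{b+1,t}$ each contain two points of the bridge with $k=2t-1$.

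Let $U_b(D)$ be the union of the $T_{b,t}$ over those $t$ for which $T_{0,t}\cup T_{1,t}\cup T_{2,t}$ does not meet $D$. An element of $D$ excludes at most two values of $t$, so at least one value remains. Rule (R2) gives (iii).
\end{proof}

For the rest of the proof we fix
\[
d=(n+1)(n+1+W),\qquad M=(n+2)^3d,
\]
and the corresponding function $f$. It has the number of pieces stated in Theorem~\ref{thm:lower}. The letter $C$ denotes constants that depend only on $f$ and its cells.

\subsection{An estimate that is uniform in the depth}
Let $\Delta_i(y)$ be the mean of $y$ over the vertices of $Z_i$, minus $y(\xi_i)$, and let $\Delta_U=\sum_{i\in U}\Delta_i$. These linear functionals vanish on $E$ and are non-negative on convex functions. Clearly,
\begin{equation}\label{eq:F1}
y\ge0\text{ on }X_i\ \text{ and }\ y(\xi_i)=0\quad\Longrightarrow\quad\|y\|_{\{i\}}\le C\Delta_i(y).
\end{equation}

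\begin{lemma}\label{lem:stable}
Let $y$ be convex on $Q$ and let $U$ be rigid.
\begin{itemize}
\item[(a)] There is $w\in E$ with $\|y-w\|_U\le C\Delta_U(y)$.
\item[(b)] For every $w\in E$, $c(w)\ge-C\|y-w\|_U$.
\item[(c)] If $y(\xi_i)<0$ for some $i\in U$, there is $\gamma\ge0$ with $\|y_+-\gamma w_i\|_U\le C\Delta_U(y_+)$. This also holds for $U=\{i\}$, with $\gamma=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau_i$ be a supporting affine function of $y$ at $\xi_i$. By \eqref{eq:F1}, $\|y-\tau_i\|_{\{i\}}\le C\Delta_i(y)$.

(a) On the finite-dimensional space $\R^{X_U}$, consider the maximum over $i\in U$ of the distance on $X_i$ to the affine functions. By rigidity this seminorm vanishes exactly on the restrictions of $E$. It is therefore equivalent to the distance to $E$.

(b) Let $w=cf+a$ and $r=\|y-w\|_U$, and take $i\ne j$ in $U$. Then $\Delta_i(y)\le2r$, so $\tau_i$ is within $Cr$ of $c\ell_i+a$ on $X_i$, and hence on $Q$. The inequality $y(\xi_j)\ge\tau_i(\xi_j)$ gives $c\,w_i(\xi_j)\ge-Cr$.

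(c) By \eqref{eq:F1}, $\|y_+\|_{\{i\}}\le C\Delta_i(y_+)$, which settles the case $U=\{i\}$. If $U$ is rigid, (a) gives $\|y_+-cw_i-a\|_U\le C\Delta_U(y_+)$ with $a$ affine. Since $w_i=0$ on $X_i$, we get $|a|\le C\Delta_U(y_+)$ on $X_i$, and hence on $Q$. By (b), we may take $\gamma=c_+$.
\end{proof}

It is enough to prove Theorem~\ref{thm:lower} for piecewise-linear edge functions. Indeed, going from the last layer to the first, we can replace each edge function by a fine piecewise-linear interpolant, extended affinely to $\R$. This preserves convexity and monotonicity, and changes the output as little as we wish.

Add a layer $-1$ whose neurons are the $2n$ functions $\pm x_j$. Each neuron of a layer $l\ge0$ is then, on $Q$, a constant plus a non-negative combination of finitely many \emph{gates} $(z_e)_+$, where $z_e$ is a neuron of layer $l-1$ minus a constant. We fix such a representation, and say that the gate $e$ is \emph{built on} layer $l-1$. Let $\cH_l$ be the set of non-negative combinations of the neurons of layer $l$, plus arbitrary constants. Its elements are convex. Its linear span $V_l$ has dimension at most $n_l+1$ for $l\ge0$.

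Let $U$ be a rigid set or a singleton. A gate is \emph{active} on $U$ if $z_e(\xi_i)\ge0$ for all $i\in U$. For each inactive gate, Lemma~\ref{lem:stable}(c) lets us fix $i_e\in U$ and $\gamma_e\ge0$, with $\gamma_e=0$ if $U$ is a singleton, such that
\begin{equation}\label{eq:gate}
\|(z_e)_+-\gamma_ew_{i_e}\|_U\le C\Delta_U\bigl((z_e)_+\bigr).
\end{equation}

\begin{lemma}\label{lem:prune}
Let $g\in\cH_l$. For $-1\le m\le l$, let $\Sigma_m$ be the set of gates that are inactive on $U$ and built on one of the layers $m,\ldots,l-1$. There are functions $g^m\in\cH_m$ and weights $\mu_e\ge0$, the weights being independent of $m$, such that
\[
\Bigl\|g-g^m-\sum_{e\in\Sigma_m}\mu_e\gamma_ew_{i_e}\Bigr\|_U\le C\Delta_U(g),
\qquad
\sum_{e\in\Sigma_m}\mu_e\,\Delta_U\bigl((z_e)_+\bigr)\le\Delta_U(g).
\]
\end{lemma}
\begin{proof}
Set $g^l=g$. Given $g^m$ with $m\ge0$, write $g^m=\beta+\sum_e\mu_e(z_e)_+$ over the gates built on layer $m-1$, and define
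\[
g^{m-1}=\beta+\sum_{e\text{ active}}\mu_ez_e\in\cH_{m-1}.
\]
Then
\[
g^m-g^{m-1}=\sum_{e\text{ active}}\mu_e(z_e)_-+\sum_{e\text{ inactive}}\mu_e(z_e)_+ .
\]
For an active gate, \eqref{eq:F1} gives $\|(z_e)_-\|_U\le C\Delta_U((z_e)_-)$. In particular, $\Delta_U$ is non-negative on every term of the right-hand side. With \eqref{eq:gate}, we obtain
\[
\Bigl\|g^m-g^{m-1}-\sum_{e\text{ inactive}}\mu_e\gamma_ew_{i_e}\Bigr\|_U\le C\bigl(\Delta_U(g^m)-\Delta_U(g^{m-1})\bigr)
\]
and
\[
\sum_{e\text{ inactive}}\mu_e\,\Delta_U\bigl((z_e)_+\bigr)\le\Delta_U(g^m)-\Delta_U(g^{m-1}).
\]
Both bounds telescope, and $\Delta_U(g^m)\ge0$ because $g^m$ is convex.
\end{proof}

\subsection{Following the target towards the input}
Suppose that Theorem~\ref{thm:lower} fails for $f$. There are then networks $K_\nu$ with piecewise-linear edge functions and $W(\bn_\nu)\le W$ that converge to $f$ in $L^1(Q)$. A subsequence converges almost everywhere. By convexity it converges locally uniformly in the open cube \cite[Theorem 10.8]{rock}, so that $\|K_\nu-f\|_I\to0$.

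A \emph{level} is a sequence $l=(l_\nu)$ that selects one layer of each network; $L$ and $l_*$ are examples. We usually omit $\nu$. We pass to subsequences finitely many times without further mention. In particular, any comparison between the levels under consideration, or between their widths and $n+1$, may be assumed not to depend on $\nu$. For $w\in E$, $U\subset I$ and a level $l$, we say that:
\begin{itemize}
\item $w$ is \emph{available} on $U$ at $l$ if $\|g_\nu-w\|_U\to0$ for some $g_\nu\in\cH_{l}$;
\item $w$ is \emph{exposed} on $U$ at $l$ if, moreover, $g_\nu$ can be chosen as a positive multiple of a single neuron plus a constant.
\end{itemize}
Both properties pass to subsequences and to subsets of $U$. If $|U|\ge2$, only affine functions are available on $U$ at level $-1$.

\begin{lemma}\label{lem:persist}
Let $w$ be available on $U$ at $l$, and let $m\le l$ be a level. If $U$ is a singleton, $w$ is available on $U$ at $m$. If $U$ is rigid, then $w-\sum_it_iw_i$ is available on $U$ at $m$ for some $t_i\ge0$ with $\sum_it_i\le c(w)$.
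\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:prune} to $g_\nu$, for which $\Delta_U(g_\nu)\to0$. For a singleton, all the $\gamma_e$ vanish. For a rigid set, Lemma~\ref{lem:stable}(b) applied to $g_\nu^m$ gives $\sum_{\Sigma_m}\mu_e\gamma_e\le c(w)+o(1)$. The coefficients of the $w_i$ thus converge along a subsequence.
\end{proof}

\begin{lemma}\label{lem:expose}
Let $\cL$ be a non-empty finite set of non-affine elements of $E$, all available on a rigid set $U$ at $l$. There are a level $k\le l$ and an index $i\in U$ such that all the elements of $\cL$ are available on $U$ at every level $m$ with $k\le m\le l$, and $w_i$ is exposed on $U\setminus\{i\}$ at $k-1$.
\end{lemma}
\begin{proof}
Choose an approximating sequence $g_\nu$ for each element of $\cL$, and positive numbers $\delta_\nu\to0$ that bound all the $\Delta_U(g_\nu)$. Call an inactive gate \emph{sharp} if $\Delta_U((z_e)_+)<\gamma_e\sqrt{\delta_\nu}$. If $\Sigma_m$ has no sharp gate, Lemma~\ref{lem:prune} gives $\sum_{\Sigma_m}\mu_e\gamma_e\le\sqrt{\delta_\nu}$, and so
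\begin{equation}\label{eq:nosharp}
\|g_\nu-g_\nu^m\|_U\le C\bigl(\delta_\nu+\sqrt{\delta_\nu}\bigr).
\end{equation}
The elements of $\cL$ are not available at level $-1$, so $\Sigma_{-1}$ has a sharp gate for large $\nu$. Let $k-1$ be the highest layer below $l$ on which a sharp gate $e$ is built. Then \eqref{eq:nosharp} holds for $k\le m\le l$, which is the first claim.

We may assume that $i_e=i$ does not depend on $\nu$. By \eqref{eq:gate}, $(z_e)_+/\gamma_e\to w_i$ on $X_U$. Let $j\in U\setminus\{i\}$. Since $w_i(\xi_j)>0$, we have $z_e(\xi_j)>0$ for large $\nu$. By \eqref{eq:F1} and $\Delta_j(z_e)\ge0$,
\[
\|(z_e)_-\|_{\{j\}}\le C\Delta_j\bigl((z_e)_-\bigr)\le C\Delta_j\bigl((z_e)_+\bigr)\le C\gamma_e\sqrt{\delta_\nu}.
\]
Hence $z_e/\gamma_e\to w_i$ on $X_j$.
\end{proof}

From now on we work on the sets $U_B(D)$. The set $D$ is initially empty and is only ever enlarged. The lemmas below assume that its size stays at most $M$, which is checked in Section~\ref{sec:end}.

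\begin{lemma}\label{lem:descent}
Let a non-affine $w\in E$ be available on $U_B(D)$ at $l_0$, and let $r\ge1$. After adding at most $(n+1)r$ indices to $D$, there are levels $l_0>l_1>\dots>l_r\ge0$ such that, on $U_B(D)$:
\begin{itemize}
\item[(a)] at any given level between $l_r$ and $l_0$, some non-affine element of $E$ is available;
\item[(b)] at $l_s$, for $1\le s\le r$, some $w_i$ is exposed, and at least $\min(s,n+1)$ distinct $w_i$ are available.
\end{itemize}
\end{lemma}
\begin{proof}
We carry a list $\cL$ of non-affine functions available at the current level, starting with $\{w\}$. At step $s$, apply Lemma~\ref{lem:expose} to $\cL$ at $l_{s-1}$. It returns a level $k$ and an index $i$. Put $l_s=k-1$ and add $i$ to $D$.

Apply the lemma again to $\cL$, now at level $k$ and on the new set $U_B(D)$. If it returns a level below $k$, then $\cL$ is available at $l_s$. In that case we ignore the returned index and end the step, appending to $\cL$ the functions $w_i$ already found at $l_s$. If it returns $k$, one more $w_i$ is exposed at $l_s$; we add its index to $D$ and repeat. If $n+1$ functions have been found at $l_s$, we end the step and let them replace $\cL$.

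Each new index lies outside the current $D$, so it differs from all the earlier ones. This gives (b). Property (a) follows from the first claim of Lemma~\ref{lem:expose} and from (b). Finally $l_r\ge0$, because a non-affine function is available at $l_r$.
\end{proof}

\subsection{The layers with at most $n+1$ neurons}
A level $l$ is \emph{saturated} on $U$ if every limit on $X_U$ of elements of $V_l$, along any subsequence, is affine on each $X_j$, $j\in U$.

\begin{lemma}\label{lem:sat}
Suppose that $n+1$ distinct $w_i$ are available on a rigid set $U$ at $l$. If $n_l\le n+1$, then $l$ is saturated on $U$. If $l\ge l_*$, then $l_*$ is saturated on $U$.
\end{lemma}
\begin{proof}
We use the following fact. Consider a sequence of function spaces of dimension at most $q$, and $q$ sequences in them that converge on a finite set $X$ to linearly independent functions. Then every limit on $X$ of elements of these spaces lies in the span of the $q$ limits. Indeed, the $q$ sequences eventually form bases, in which a sequence bounded on $X$ has bounded coordinates.

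By Lemma~\ref{lem:target}(i), the constant $1$ and the $n+1$ functions $w_i$ form a basis of $E$. If $n_l\le n+1$, apply the fact to $V_l$ with $X=X_U$ and $q=n+2$.

Let now $l\ge l_*$ and $j\in U$. By Lemma~\ref{lem:persist}, the same $w_i$ are available on $\{j\}$ at $l_*$. On $X_j$ they equal $\ell_j-\ell_i$, so together with $1$ they span the affine functions. Select $n+1$ independent functions among these, and apply the fact to $V_{l_*}$ with $X=X_j$ and $q=n+1$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $U$, $U'$ and $U\cup U'$ be rigid. If $l$ is saturated on $U$ and $w$ is available on $U'$ at $l$, then $w$ is available on $U\cup U'$ at $l$.
\end{lemma}
\begin{proof}
Let $g_\nu\in\cH_l$ converge to $w$ on $X_{U'}$, and put $A_\nu=\max(1,\|g_\nu\|_{U\cup U'})$. We may assume that $A_\nu\to A\in[1,\infty]$ and that $g_\nu/A_\nu$ converges on $X_{U\cup U'}$ to some $v$. This limit is affine on each $X_j$, $j\in U\cup U'$, so $v\in E$ by rigidity. If $A=\infty$, then $v$ has norm $1$ and vanishes on $X_{U'}$, which is impossible. So $g_\nu\to Av$ on $X_{U\cup U'}$. The elements $Av$ and $w$ of $E$ agree on $X_{U'}$, and are therefore equal.
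\end{proof}

A level $l\le l_*$ is \emph{critical} on $U$ if it is saturated on $U$ and one of the following holds: $n_l\le n$; or $n_l=n+1$ and some $w_i$ is exposed on $U$ at $l$.

\begin{lemma}\label{lem:merge}
Let $l\le l_*$, and let $B_1,\ldots,B_q$ be non-empty subsets of $\{0,\ldots,n\}$ with union $B$. Suppose that, for each $s$, a non-affine element of $E$ is available on $U_{B_s}(D)$ at $l$. After adding at most $q^2d$ indices to $D$, there is a level $l'<l$ that is critical on $U_B(D)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:descent} with $r=n+1+W$ to each $B_s$ in turn, always starting from $l$. This adds at most $qd$ indices to $D$. The last $W+1$ levels obtained for $B_s$ are distinct and lie in $[0,l_*)$. By the definition of $W(\bn)$, one of them, say $m_s$, has exactly $n+1$ neurons. At $m_s$, on $U_{B_s}(D)$ for the enlarged $D$, one $w_i$ is exposed and $n+1$ distinct $w_i$ are available. By Lemma~\ref{lem:sat}, $m_s$ is critical on $U_{B_s}(D)$. This settles the case $q=1$.

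If $q\ge2$, we may assume that $m_1=\max_sm_s$. By Lemma~\ref{lem:descent}(a), a non-affine element is available at $m_1$ on each $U_{B_s}(D)$. By Lemma~\ref{lem:extend}, the one for $s=2$ is available on $U_{B_1\cup B_2}(D)$. We apply the induction hypothesis at level $m_1$ to the $q-1$ sets $B_1\cup B_2,B_3,\ldots,B_q$. In total, at most $qd+(q-1)^2d\le q^2d$ indices are added.
\end{proof}

\subsection{End of the proof}\label{sec:end}
Let $R=\max_i|a_i|$, so that $\rho\le R$, and let $\eta=\rho/(5R)$. For $0\le b\le n$, define
\[
S_b=\Bigl\{f-\sum_{i\in I}t_iw_i:\ t_i\ge0,\ \ \sum_{i\in I}t_i\le1,\ \ \sum_{i\in I_b}t_i\ge1-\eta\Bigr\}.
\]
An element $v$ of $S_b$ satisfies $c(v)\le\eta$. On every cell, its gradient is a convex combination of the $a_i$ that puts weight at least $1-\eta$ on $I_b$. By Lemma~\ref{lem:persist}, if an element of $S_b$ is available on a rigid set at some level, then an element of $S_b$ is available on that set at any given lower level. We look for a critical level at which this happens for all $b$.

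\medskip\noindent\textbf{Step 1: a threshold for each $b$.}
Apply Lemma~\ref{lem:prune} to $K_\nu\in\cH_L$ on $U_b(\emptyset)$, and let $s_b(m)=\sum_{e\in\Sigma_m}\mu_e\gamma_e$. This quantity is non-increasing in $m$ and vanishes for $m=L$. By Lemma~\ref{lem:stable}(b), it is at most $1+o(1)$, uniformly in $m$. Let $k_b$ be the least $m$ with $s_b(m)\le1-\eta$. All the indices $i_e$ lie in $I_b$. Passing to the limit in the first inequality of Lemma~\ref{lem:prune}, we obtain the following on $U_b(\emptyset)$, at any given level $m$:
\begin{itemize}
\item if $m\ge k_b$, an element $w\in E$ with $c(w)\ge\eta$ is available;
\item if $m<k_b$, an element of $S_b$ is available.
\end{itemize}

\medskip\noindent\textbf{Step 2: a first critical level.}
Let $B=\{0,\ldots,n\}$. The function $f$ is available on $U_B(\emptyset)$ at $L$. Apply Lemma~\ref{lem:descent} with $r=n+1$. If $l_{n+1}\ge l_*$, then $l_*$ is critical on $U_B(D)$ by Lemma~\ref{lem:sat}. Otherwise, Lemma~\ref{lem:merge} with $q=1$, applied at $l_{n+1}$, gives a critical level on $U_B(D)$. In both cases $|D|\le2d$.

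\medskip\noindent\textbf{Step 3: iteration.}
Call $(l,B,D)$ a \emph{state} if $B\ne\emptyset$, $l$ is critical on $U_B(D)$, and for every $b\notin B$ an element of $S_b$ is available on $U_B(D)$ at $l$. Step 2 provides a state.

Given a state, let $B'=\{b\in B:k_b\le l\}$. For $b\in B\setminus B'$, Step 1 gives an element of $S_b$ available on $U_b(D)$ at $l$. By Lemma~\ref{lem:extend}, it is available on $U_B(D)$. So an element of $S_b$ is available on $U_B(D)$ at $l$ for every $b\notin B'$. If $B'=\emptyset$, we stop.

Otherwise, let $k=\max_{b\in B'}k_b$, so that $k\le l\le l_*$. By Step 1, a non-affine element is available at $k$ on $U_b(D)$ for each $b\in B'$. Apply Lemma~\ref{lem:merge} to the singletons of $B'$. It gives a set $D'\supset D$ with $|D'\setminus D|\le(n+1)^2d$, and a level $l'<k$ that is critical on $U_{B'}(D')$. Since $U_{B'}(D')\subset U_B(D)$ and $l'<l$, the triple $(l',B',D')$ is a state.

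Some $b\in B'$ has $k_b=k>l'$, so the next round replaces $B'$ by a proper subset. The process therefore stops after at most $n+1$ such uses of Lemma~\ref{lem:merge}. At all times $|D|\le2d+(n+1)^3d\le M$, as required.

\medskip\noindent\textbf{Step 4: the contradiction.}
We now have a rigid set $U$, a level $l$ critical on $U$, and, for every $0\le b\le n$, functions $g_b\in\cH_l$ that converge on $X_U$ to some $v_b\in S_b$.

If $n_l=n+1$, a positive multiple of one neuron plus a constant, say $\psi$, converges on $X_U$ to some $w_i$. Write
\[
g_b=\lambda_b\psi+r_b,\qquad\lambda_b\ge0,
\]
where $r_b$ is a constant plus a non-negative combination of the other $n$ neurons. Lemma~\ref{lem:stable}(b), applied to the convex function $r_b$ and to $v_b-\lambda_bw_i$, gives
\[
c(v_b)-\lambda_b\ge-o(1)\,(1+\lambda_b).
\]
We may thus assume that $\lambda_b\to\bar\lambda_b\in[0,\eta]$, and then $r_b\to v_b-\bar\lambda_bw_i$ on $X_U$. If $n_l\le n$, the same conclusion holds with $r_b=g_b$, $\bar\lambda_b=0$ and any $i$. In both cases, all the $r_b$ are formed from one set of at most $n$ neurons.

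Fix $j\in U$ and a linear map $\Gamma:\R^{X_j}\to\R^n$ that sends every affine function to its gradient. Any $n$ vectors of $\R^n$ lie in a closed half-space whose boundary contains $0$. We apply this to the images of these neurons under $\Gamma$. It gives unit vectors $\theta_\nu$ with $\theta_\nu\cdot\Gamma r_b\ge0$ for all $b$. A limit point $\theta$ of the $\theta_\nu$ satisfies
\[
\theta\cdot\bigl(\Gamma v_b-\bar\lambda_b(a_j-a_i)\bigr)\ge0\qquad\text{for all }b .
\]
For the index $b$ that Lemma~\ref{lem:target}(ii) associates with $\theta$, the left-hand side is at most
\[
-(1-\eta)\rho+\eta R+2\eta R\le-\rho+4\eta R=-\frac{\rho}{5}<0 .
\]
This contradiction proves Theorem~\ref{thm:lower}. \qed

\end{document}
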